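# Limits on Lowering the Hessian Condition Number through the Terminal Cost in Shrinking Horizon MPC of Plants with Spectral Radius at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits are established on how much the Hessian condition number in shrinking horizon Model Predictive Control (SH-MPC) can be reduced, relative to the Riccati terminal cost, by lowering the terminal cost and lengthening the horizon. For linear plants with $n$ states and spectral radius at most one, with more than $n$ steps remaining, the largest reduction factor is determined up to a polynomial in $n$. It is bounded independently of the horizon and the weights, and its exponential order ranges from $(1+\sqrt2)^{4n}$ for long horizons to $64^n$ for the shortest one. The largest factor is of order $n$ when the state penalty does not increase along free motion. A bound quadratic in $n$ is proved when more than $n^2$ steps remain and the lowered weight is certified at a state outside the terminal set by a fixed relative margin.

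*Key words:* Model Predictive Control, Shrinking Horizon, Condition Number, Lower Bounds

## 1 Introduction

In shrinking horizon Model Predictive Control (SH-MPC), an Optimal Control Problem (OCP) is solved repeatedly over the time left before the state must enter a terminal set. When the solver is the projected gradient method (PGM), the iteration bounds of [6] grow with the condition number of the OCP Hessian.

Van Leeuwen and Kolmanovsky [12] reduce this condition number by adjusting the terminal weight online, guided by a reachable set estimate from [7]. They prove, under an eigenvector condition, that a lower weight gives a lower condition number at a fixed horizon. They do not bound the size of the reduction, and they leave the effect of a longer horizon open. The horizon-independent spectral bounds of [8] apply to a given Schur-stable or prestabilized plant and depend on its frequency response. Worst cases over classes of plants are computed in [1], but for transients and sensitivities rather than conditioning.

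This paper determines how large the reduction can be, starting from the Riccati terminal cost and allowing every smaller terminal matrix and every longer horizon. Consider plants with $n$ states and spectral radius at most one, with $h>n$ steps remaining. Up to a polynomial in $n$, the largest reduction factor is $E_n(h-1)$, where

$$E_n(L)=\exp\Big(2\int_0^n f(t/L)\,dt\Big),\qquad f(t)=\operatorname{arcosh}\frac{3}{\sqrt{1-t^2}}. \tag{1}$$

Theorem 1 gives the bound, and Theorem 2 matches it with a chain of integrators and a scalar weight. If the state penalty is nonincreasing along free motion, as for the spacecraft in [12], the largest factor is of order $n$ (Theorem 3). These results concern the Hessian alone. Theorem 4 adds the terminal set certificate of [12] at a state outside that set, and gives a polynomial bound for $h>n^2$.

The proof of Theorem 1 cancels the modes of the plant with a polynomial and then divides by that polynomial. This device comes from Turán's power sum method [11]. Related extrapolation bounds for exponential sums, sharp up to a constant in the exponent, are given in [13]. To obtain the exact exponent here, we start from the extremal problem for one multiple zero [5], average its potential over the poles, and discretize the result in the spirit of [10].

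Notation: For $W\succeq0$, let $\|x\|_W^2=x^TWx$. For $W\succ0$, let $\kappa(W)=\lambda_{max}(W)/\lambda_{min}(W)$. The spectral radius of $A$ is $\rho(A)$. For a sequence, polynomial or power series, $\|\cdot\|$ is the Euclidean norm of its coefficients. The imaginary unit is $\mathrm i$.

## 2 Preliminaries and the Reduction Factor

The plant is $x_{k+1}=Ax_k+Bu_k+d_k$, with state $x_k\in\mathbb R^n$, control $u_k\in\mathcal U\subseteq\mathbb R^m$ and disturbance $d_k$. The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$.

**Assumption 1.** $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $P\succ0$ is the stabilizing solution of $P=Q+A^TPA-A^TPBK$, where $K=(R+B^TPB)^{-1}B^TPA$.

**Assumption 2.** $\rho(A)\le1$.

Let $F(x)=\|x\|_P^2$, and let the terminal set be $\Omega=\{x\mid F(x)\le\alpha\}$ with $\alpha>0$. When $h$ steps remain, the scheme of [12] selects a weight $\omega>0$ and a horizon $h'\ge h$, and solves

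$$\min_{v_i\in\mathcal U}\ \omega F(\xi_{h'})+\sum_{i<h'}l(\xi_i,v_i),\qquad \xi_{i+1}=A\xi_i+Bv_i,\quad \xi_0=x_k. \tag{2}$$

Its Hessian is $H_{h'}(\omega P)$, where for $T\succeq0$ and $v=(v_0,\dots,v_{h-1})$ we define

$$\|v\|^2_{H_h(T)}=\|\xi_h\|_T^2+\sum_{i<h}l(\xi_i,v_i),\qquad \xi_0=0 .$$

We write $\xi_h=S_hv$ and $\eta_h=\lambda_{max}(H_h(0))$. An input $v$ is *returning* if $S_hv=0$. Nonzero returning inputs exist when $h>n$, so

$$\lambda_{min}(H_h(T))\le\eta_h\qquad\text{for all } T\succeq0,\ h>n. \tag{3}$$

Let $D=(R+B^TPB)^{1/2}$. Completing the square in the Riccati equation gives, along any trajectory,

$$F(\xi_j)+\sum_{i<j}l(\xi_i,v_i)=F(\xi_0)+\sum_{i<j}\|y_i\|^2,\qquad y_i=D(v_i+K\xi_i). \tag{4}$$

In particular, $F(x)$ is the least unconstrained infinite horizon cost from $x$, and the feedback $v_i=-K\xi_i$ attains it.

Fix a nominal weight $\omega_0\ge1$; the example in [12] uses $\omega_0=1$. The *reduction factor* is

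$$\mathcal R_h=\sup\left\{\frac{\kappa(H_h(\omega_0P))}{\kappa(H_{h'}(T))}\ \middle|\ h'\ge h,\ 0\preceq T\preceq\omega_0P\right\}.$$

An upper bound on $\mathcal R_h$ is thus a lower bound on the condition number under every such adjustment.

### 2.1 Horizon Extension

A longer horizon gives no more reduction than a terminal matrix can give at the original horizon.

**Lemma 1.** Let Assumption 1 hold, $h'\ge h$ and $0\preceq T\preceq\omega_0P$. Then $\kappa(H_h(T'))\le\kappa(H_{h'}(T))$ for some $0\preceq T'\preceq\omega_0P$. Moreover,

$$\mathcal R_h\le\omega_0\,\lambda_{max}(H_h(P))/\eta_h. \tag{5}$$

**Proof.** Let $\|x\|_{T'}^2$ be the least unconstrained cost from $x$ over $h'-h$ steps with terminal matrix $T$. Using the feedback $-K$ in (4) shows $T'\preceq\omega_0P$. By dynamic programming,

$$\|v\|^2_{H_h(T')}=\min_{\tilde v}\|(v,\tilde v)\|^2_{H_{h'}(T)}.$$

For $\|v\|=1$, the right side lies between the extreme eigenvalues of $H_{h'}(T)$. This proves the first claim. Next, $H_h(0)\preceq H_h(T')\preceq H_h(\omega_0P)$ gives $\kappa(H_h(T'))\ge\eta_h/\lambda_{min}(H_h(\omega_0P))$. Combining this with $H_h(\omega_0P)\preceq\omega_0H_h(P)$ gives (5). $\square$

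## 3 Returning Inputs

The terminal cost has no effect on returning inputs. We show that these inputs control the whole Hessian to within a factor bounded in terms of $n$.

The function $f$ in (1) is increasing and convex, since $f'(t)=3t/\big((1-t^2)\sqrt{8+t^2}\big)$. It satisfies $f(0)=2\log(1+\sqrt2)$ and, as verified in Step 2 below, $\int_0^1f=\log8$. Hence $\frac1n\log E_n(L)=2\int_0^1f(tn/L)\,dt$ is increasing and convex in $n/L$. Since $64<2(1+\sqrt2)^4$, for $L\ge n$ we get

$$(1+\sqrt2)^{4n}\le E_n(L)\le 2^{n^2/L}(1+\sqrt2)^{4n},\qquad E_n(L)\le E_n(n)=64^n. \tag{6}$$

**Lemma 2.** Let $L\ge n$ be an integer and $|\lambda_1|,\dots,|\lambda_n|\le1$. There exist $r\in[1/2,1)$ and a complex polynomial $q(z)=\tilde q(z)\prod_{j}(1-\lambda_jz)$, with $\deg\tilde q\le L-n$ and no zeros in $|z|<1$, such that

$$\|q\|\le e(2L+1),\qquad \min_{|z|=r}r^L|q(z)|\ge\frac{n}{3L}E_n(L)^{-1/2}. \tag{7}$$

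**Proof.** Let $a=n/L$. The map $w(z)=(1+z)/(1-z)$ takes the unit disc onto $\operatorname{Re}w>0$. On that half-plane the principal root $s(w)=\sqrt{1-a^2+a^2w^2}$ is analytic and has positive real part. Define

$$\phi(z)=-\int_0^{w(z)}\frac{a^2\,dt}{1+s(t)},\qquad |z|<1.$$

From $2zw'(z)=w^2-1$ and $s^2-1=a^2(w^2-1)$, we have

$$2z\phi'(z)=1-s(w(z)). \tag{8}$$

*Step 1: bounds on $\phi$.* We claim that, for $0<r<1$,

$$\phi(r)\le\operatorname{Re}\phi(z)\le0\qquad\text{when }|z|\le r. \tag{9}$$

By conjugate symmetry, take $\operatorname{Im}z\ge0$, so that $0\le\arg w<\pi/2$. For $t$ on the segment from $0$ to $w$, both $s(t)$ and $1+s(t)$ have argument in $[0,\arg w]$. Thus $w/(1+s(t))$ has positive real part, which gives the upper bound. By (8),

$$\partial_\theta\operatorname{Re}\phi(re^{\mathrm i\theta})=\tfrac12\operatorname{Im}s\ge0,\qquad\theta\in[0,\pi].$$

This gives the lower bound on $|z|=r$, and the minimum principle extends it inside.

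*Step 2: choice of $r$.* For real $z\in(0,1)$, write $-\log z-\phi(z)$ as

$$M(a,w)=\log\frac{w+1}{w-1}+\int_0^w\frac{s(t)-1}{t^2-1}\,dt .$$

For $a<1$, differentiation gives

$$\partial_wM=\frac{s(w)-3}{w^2-1},\qquad \partial_aM=\int_0^w\frac{a\,dt}{s(t)}=\operatorname{arcosh}\frac{s(w)}{\sqrt{1-a^2}} .$$

Let $w_a=\sqrt{8+a^2}/a\in[3,3/a]$, so that $s(w_a)=3$, and define $r\ge1/2$ by $w(r)=w_a$. Then $\frac{d}{da}M(a,w_a)=f(a)$. Also $M(a,w_a)\to0$ as $a\to0$, because the integral term is at most $a^2w_a$. Therefore

$$-\log r-\phi(r)=\int_0^af,\qquad\text{that is,}\qquad r^Le^{L\phi(r)}=E_n(L)^{-1/2}. \tag{10}$$

By continuity this also holds at $a=1$. There $s(t)=t$, so $\int_0^1f=M(1,3)=\log2+\log4$.

*Step 3: averaging over the poles.* Let

$$\psi(z)=\frac1a\sum_j\phi(\lambda_jz),\qquad\Theta(z)=\psi(z)-\sum_j\log(1-\lambda_jz).$$

With $w_j=w(\lambda_jz)$, (8) gives

$$L-n-2z\Theta'(z)=\frac1a\sum_j\big(s(w_j)-aw_j\big)=\frac1a\sum_j\frac{1-a^2}{s(w_j)+aw_j}.$$

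This function has nonnegative real part and equals $L-n$ at $z=0$. By the Herglotz representation, it equals $\int_0^{2\pi}w(e^{\mathrm i\theta}z)\,d\nu(\theta)$ for a nondecreasing right-continuous $\nu$ with $\nu(0)=0$ and $\nu(2\pi)=L-n$. Solving for $\Theta'$ and integrating,

$$\Theta(z)=\psi(0)+\int_0^{2\pi}\log(1-e^{\mathrm i\theta}z)\,d\nu(\theta).$$

*Step 4: rounding.* Let $\theta_1,\dots,\theta_{L-n}$ be the jumps of $\lfloor\nu+\frac12\rfloor$, with multiplicity. Set $\tilde q(z)=e^{\psi(0)}\prod_k(1-e^{\mathrm i\theta_k}z)$.

The difference $\lfloor\nu+\frac12\rfloor-\nu$ vanishes at both endpoints and is at most $\frac12$ in modulus. The total variation of $\theta\mapsto\log|1-e^{\mathrm i\theta}z|$ is $2\log w(|z|)$. Integration by parts therefore gives

$$\big|\log|q(z)|-\operatorname{Re}\psi(z)\big|\le\log w(|z|). \tag{11}$$

On $|z|=L/(L+1)$, (9) and (11) give $|q|\le2L+1$. Parseval's identity and $(1+1/L)^L\le e$ then give the first bound in (7). On $|z|=r$, they give $|q|\ge e^{L\phi(r)}/w_a\ge\frac a3e^{L\phi(r)}$, and (10) gives the second bound. $\square$

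For $h>n$, let

$$C_{n,h}=2.2\times10^5\,n^8E_n(h-1).$$

**Lemma 3.** Consider any system $\xi_{i+1}=\mathsf A\xi_i+\mathsf Bv_i$, $y_i=\mathsf C\xi_i+\mathsf Dv_i$, $\xi_0=0$, with $n$ states and $\rho(\mathsf A)\le1$, and let $h>n$. Suppose $\sum_{i<h}\|y_i\|^2\le g\|v\|^2$ for all inputs of length $h$ with $\xi_h=0$. Then $\sum_{i<h}\|y_i\|^2\le C_{n,h}\,g\|v\|^2$ for all inputs of length $h$.

**Proof.** The hypothesis extends to complex inputs by taking real and imaginary parts. Let

$$\tau=\max\big(1,\lfloor h/(n^2+1)\rfloor\big),\qquad L=\lfloor h/\tau\rfloor-1.$$

Then $(L+1)\tau\le h\le(L+2)\tau$ and $n\le L\le2n^2$. Either $L=h-1$ or $L\ge n^2$, so (6) gives $E_n(L)\le2E_n(h-1)$.

Apply Lemma 2 to the eigenvalues of $\mathsf A^\tau$, and write $q=\sum_{j=0}^Lq_jz^j$. The characteristic polynomial of $\mathsf A^\tau$ divides $z^Lq(1/z)$. By the Cayley–Hamilton theorem,

$$\sum_{j=0}^Lq_j\mathsf A^{(L-j)\tau}=0. \tag{12}$$

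Let $Z$ denote the delay by $\tau$ steps, and call an input supported on the first $\tau$ steps a block. For any block $u$, the input $q(Z)u$ has length $(L+1)\tau\le h$ and norm $\|q\|\|u\|$. By (12), it returns the state to zero. Its output over $h$ steps thus has norm at most $\sqrt g\,\|q\|\|u\|$.

Pad an arbitrary $v$ with zeros and write $v=\sum_{j=0}^{L+1}Z^jv^{(j)}$ with blocks $v^{(j)}$. Define blocks $u^{(j)}$ by

$$\sum_{j\ge0}u^{(j)}z^j=\frac1{q(z)}\sum_{j=0}^{L+1}v^{(j)}z^j .$$

Then $v$ and $\sum_{j=0}^{L+1}Z^jq(Z)u^{(j)}$ agree on the first $h$ steps. Causality, time invariance and the Cauchy–Schwarz inequality give

$$\sum_{i<h}\|y_i\|^2\le g\|q\|^2(L+2)\sum_{j=0}^{L+1}\|u^{(j)}\|^2 .$$

Parseval's identity on $|z|=r$, with (7) and $r\ge1/2$, gives

$$\sum_{j=0}^{L+1}\|u^{(j)}\|^2\le\frac{r^{-2L-2}\,\|v\|^2}{\min_{|z|=r}|q|^2}\le\frac{36L^2}{n^2}E_n(L)\|v\|^2 .$$

Since $L\le2n^2$, the resulting factor is at most $28800\,e^2n^8E_n(h-1)\le C_{n,h}$. $\square$

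## 4 Limits on the Reduction

### 4.1 The Largest Reduction Factor

The next two theorems form the main result.

**Theorem 1.** Let Assumptions 1–2 hold and $h>n$. Then $\mathcal R_h\le\omega_0C_{n,h}$.

**Proof.** By (4), $\|v\|^2_{H_h(P)}=\sum_{i<h}\|y_i\|^2$. For returning $v$, this equals $\|v\|^2_{H_h(0)}\le\eta_h\|v\|^2$. Lemma 3 gives $\lambda_{max}(H_h(P))\le C_{n,h}\eta_h$, and (5) completes the proof. $\square$

At the price of squaring the constant, the terminal cost may be arbitrary. It need not be quadratic or smaller than the nominal one.

**Corollary 1.** Let Assumptions 1–2 hold and $h'\ge h>n$. Fix $\xi_0$, and suppose that

$$\sum_{i<h}l(\xi_i,v_i)+\Psi(\xi_h,v_h,\dots,v_{h'-1})$$

is $\underline c$-strongly convex in the inputs, with $\overline c$-Lipschitz gradient. Then $\overline c/\underline c\ge\kappa(H_h(\omega_0P))/(\omega_0C_{n,h}^2)$.

**Proof.** Let $v$ be returning, with output $y=(y_0,\dots,y_{h-1})$ from zero initial state. The term $\Psi$ is constant along the direction $(v,0)$, so

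$$\underline c\|v\|^2\le2\|y\|^2\le\overline c\|v\|^2 .$$

Lemma 3 gives $2\lambda_{max}(H_h(P))\le C_{n,h}\overline c$. The inverse map from $y$ to $v$ is

$$\xi_{i+1}=(A-BK)\xi_i+BD^{-1}y_i,\qquad v_i=D^{-1}y_i-K\xi_i .$$

It has the same state trajectory, and $\rho(A-BK)<1$. Lemma 3 applied to it gives $2\lambda_{min}(H_h(P))\ge\underline c/C_{n,h}$. Finally, $\kappa(H_h(\omega_0P))\le\omega_0\kappa(H_h(P))$. $\square$

**Theorem 2.** For all $h>n\ge1$, there is a controllable single-input plant, similar to a chain of $n$ discrete integrators, with $Q=I$ and $R=n(h-1)$, such that

$$\kappa(H_h(0))\le2,\qquad\kappa(H_h(P))\ge\frac{E_n(h-1)}{1600\,n^6}.$$

Consequently, for $\omega_0=1$, the supremum over all $n$-state plants and weights satisfying Assumptions 1–2 obeys

$$\frac{E_n(h-1)}{3200\,n^6}\le\sup\mathcal R_h\le2.2\times10^5\,n^8E_n(h-1). \tag{13}$$

The left inequality uses only $h'=h$ and $T=\omega P$ with $\omega\to0$.

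**Proof.** Let $L=h-1$. Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials for counting measure on $\{0,\dots,L-1\}$, and let $\mathbf p=(p_0,\dots,p_{n-1})^T$. Define the plant by

$$A\,\mathbf p(t)=\mathbf p(t+1),\qquad B=\mathbf p(0).$$

The matrix $A$ is triangular with unit diagonal, and the vectors $A^tB=\mathbf p(t)$ span $\mathbb R^n$. Hence the plant is controllable and $A$ has a single Jordan block.

We have $\xi_i=\sum_{j<i}\mathbf p(i-1-j)v_j$. Young's convolution inequality gives

$$\sum_{i<h}\|\xi_i\|^2\le\Big(\sum_{t<L}\|\mathbf p(t)\|\Big)^2\|v\|^2\le nL\|v\|^2 .$$

Thus $\kappa(H_h(0))\le2$, and $\lambda_{min}(H_h(P))\le2nL$ by (3). It remains to bound $\lambda_{max}(H_h(P))$ from below.

*Step 1: time reversal.* Let $p=p_{n-1}$, and define

$$G(z)=\sum_{t\ge0}p(t)z^t,\qquad\tilde G(z)=\sum_{t\ge0}p(-1-t)z^t .$$

Both are rational, with their only pole at $z=1$, and $G(1/z)=-z\tilde G(z)$. This identity is immediate for constant $p$, and it follows for every polynomial by applying $z\,d/dz$ repeatedly. Hence $|G|=|\tilde G|$ on the unit circle.

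Extend $v$ beyond time $h-1$ by the feedback $-K$, and let $\hat v(z)=\sum_{i\ge0}v_iz^i$. The total cost of this input is $\|v\|^2_{H_h(P)}$. The input and the state decay exponentially, and the last state component has transform $zG\hat v$. So the rational functions $\hat v$ and $G\hat v$ have no poles in $|z|\le1$. Neither does $\tilde G\hat v$, since its only possible pole there is $z=1$ and it is bounded on the circle. Parseval's identity gives

$$\|v\|^2_{H_h(P)}\ge\|G\hat v\|^2=\|\tilde G\hat v\|^2\ge\sum_{t<h}\Big(\sum_{j\le t}p(-1-j)\,v_{t-j}\Big)^2. \tag{14}$$

The zeros of $p$ lie in $[0,L-1]$. So for $1\le j\le h$, the values $p(-j)$ have one sign and satisfy $|p(-j)|\ge(j/h)^{n-1}|p(-h)|$. Also,

$$\sum_{j=1}^h(h+1-j)(j/h)^{n-1}\ge\int_0^h(h-t)(t/h)^{n-1}dt=\frac{h^2}{n(n+1)} .$$

Taking $v=(1,\dots,1)$ in (14) and using the Cauchy–Schwarz inequality,

$$\lambda_{max}(H_h(P))\ge\frac1{h^2}\Big(\sum_{j=1}^h(h+1-j)|p(-j)|\Big)^2\ge\frac{L^2p(-h)^2}{4n^4}. \tag{15}$$

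*Step 2: the size of $p(-h)$.* For $1\le k<n$, let

$$\beta_k=1-\frac{k^2}{L^2},\qquad c_k=\frac{\beta_k}{1-1/(4k^2)}\le\frac43 .$$

The monic multiples $\pi_k$ of $p_k$ are the discrete Chebyshev polynomials. They satisfy [2]

$$\pi_{k+1}(t)=\Big(t-\frac{L-1}2\Big)\pi_k(t)-\frac{L^2c_k}{16}\pi_{k-1}(t),$$

with $\pi_0=1$, $\pi_1=t-\frac{L-1}{2}$, and squared norms $L\prod_{j\le k}(L^2c_j/16)$. The ratios $\varrho_k=-\frac4L\pi_k(-h)/\pi_{k-1}(-h)$ therefore satisfy

$$\varrho_1\ge6,\qquad\varrho_{k+1}\ge6-\frac{c_k}{\varrho_k}\ge5,\qquad Lp(-h)^2=\prod_{k=1}^{n-1}\frac{\varrho_k^2}{c_k}.$$

We compare $\varrho_k$ with $\sigma_k=3+\sqrt{9-\beta_k}$. This sequence increases within $[3+\sqrt8,6]$, and it satisfies $\sigma_k=6-\beta_k/\sigma_k$ and $\sigma_k^2/\beta_k=e^{2f(k/L)}$. Let $\epsilon_k=\max(0,\sigma_k-\varrho_k)$, so that $\epsilon_1=0$. Since

$$\sigma_k-\varrho_{k+1}\le\frac{c_k-\beta_k}{\varrho_k}+\frac{\beta_k(\sigma_k-\varrho_k)}{\varrho_k\sigma_k},$$

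we have

$$\epsilon_{k+1}\le\sigma_{k+1}-\sigma_k+\frac1{5(4k^2-1)}+\frac{\epsilon_k}{25}.$$

Summing gives $\sum_k\epsilon_k\le\frac{25}{24}(3-\sqrt8+\frac1{10})<0.3$. Hence $\prod_k\varrho_k/\sigma_k\ge1-\frac15\sum_k\epsilon_k\ge0.94$. Wallis' product $\prod_{k\ge1}(1-\frac1{4k^2})=\frac2\pi$ and the monotonicity of $f$ now give

$$Lp(-h)^2\ge\frac12\exp\Big(2\int_0^{n-1}f(t/L)\,dt\Big).$$

For $t<n$ we have $2f(t/L)\le\log36-\log(1-t/n)$, so $2\int_{n-1}^nf(t/L)\,dt\le\log(36en)$. Thus $Lp(-h)^2\ge E_n(L)/(200n)$.

Substituting in (15) and dividing by $2nL$ gives the bound on $\kappa(H_h(P))$. The right inequality in (13) is Theorem 1. $\square$

**Remark 1.** By (6) and (13), as $n\to\infty$ the quantity $(\sup\mathcal R_h)^{1/n}$ tends to $(1+\sqrt2)^4\approx33.97$ if $h/n\to\infty$, and to $64$ if $h=n+1$. The polynomial factors in (13) have not been optimized.

**Remark 2.** Assumption 2 cannot be dropped. For scalar $A>1$, $B=R=1$ and $Q\to0$, we have $P\to A^2-1$ and $H_h(0)\to I$, while $\kappa(H_h(P))\to A^{2h}$ for $h\ge2$.

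### 4.2 Dissipative Plants

When $\|x\|_Q^2$ is an energy that free motion cannot increase, the dependence on $n$ becomes linear.

**Theorem 3.** Let Assumption 1 hold and $A^TQA\preceq Q$. Then for all $h\ge2$,

$$\mathcal R_h\le\omega_0\big(1+(1+\sqrt{6n})^2\big)\le13\,n\,\omega_0 .$$

Conversely, for $\omega_0=1$ and each $h>n$, some single-input plant in this class has $\mathcal R_h\ge n/16$.

**Proof.** Let $W_j=\sum_{i<j}(A^i)^TQA^i$ and $\tau=\lfloor h/2\rfloor$. The summands are nonincreasing. Hence $A$ is a contraction in every $W_j$-norm, and $W_h\preceq(h/\tau)W_\tau\preceq3W_\tau$.

Let $\|v\|=1$ and $b=S_hv$. Split $v=(v',v'')$ into pieces of lengths $\tau$ and $h-\tau$, so that $b=A^{h-\tau}S_\tau v'+S_{h-\tau}v''$. Each piece, followed by $\tau$ zero inputs, fits within $h$ steps. Therefore

$$\|S_\tau v'\|^2_{W_\tau}\le\eta_h\|v'\|^2,\qquad\|S_{h-\tau}v''\|^2_{W_\tau}\le\eta_h\|v''\|^2 .$$

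It follows that $\|b\|^2_{W_\tau}\le2\eta_h$, and so $\|b\|_{W_h}^2\le6\eta_h$.

We bound $F(b)$, for $b\ne0$, by steering $b$ to the origin with multiples of $v$. Until that bound is obtained, norms, projections and adjoints on $\mathbb R^n$ refer to $W_h$. Let $\hat b=b/\|b\|$, $Y=(I-\hat b\hat b^*)A^h$ and $b_j=Y^jb$. Then $b_{j+1}=A^hb_j+t_jb$ for scalars $t_j$, so the input $t_jv$ takes $b_j$ to $b_{j+1}$ in $h$ steps.

By orthogonality, $t_j^2\|b\|^2\le\|b_j\|^2-\|b_{j+1}\|^2$, and hence $\sum_jt_j^2\le1$. Also $\hat b\hat b^*\preceq I-YY^*$, so telescoping gives $\sum_jY^j\hat b\hat b^*(Y^*)^j\preceq I$. Taking traces yields $\sum_j\|b_j\|^2\le n\|b\|^2\le6n\eta_h$.

On the $j$th interval, the trajectory is the sum of two parts. One is the free response from $b_j$, with cost $\|b_j\|^2$. The other is the response to $t_jv$ from the origin, with cost at most $t_j^2\eta_h$. The triangle inequality gives $F(b)\le(\sqrt{6n}+1)^2\eta_h$. Since $\|v\|^2_{H_h(P)}\le\eta_h+F(b)$, the first claim follows from (5).

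For the converse, let $\lambda=1-1/h$, $\mu=\sqrt{1-\lambda^2}$, $Q=I$ and $R=h$. Take the Laguerre network of $n$ all-pass sections

$$\begin{bmatrix}x_{k+1}^{(j)}\\ \zeta^{(j)}_k\end{bmatrix}=\begin{bmatrix}\lambda&\mu\\ \mu&-\lambda\end{bmatrix}\begin{bmatrix}x_k^{(j)}\\ \zeta_k^{(j-1)}\end{bmatrix},\qquad\zeta_k^{(0)}=u_k,\quad j=1,\dots,n .$$

It is Schur stable. The displayed matrix is orthogonal, so $\|x_{k+1}\|^2\le\|x_k\|^2+u_k^2$. Hence $A^TA\preceq I$ and $hI\preceq H_h(0)\preceq2hI$.

Each state component is an all-pass filtered copy of the first, so all $n$ have the same energy over an infinite horizon. For $v=(1,\dots,1)$, the first component at time $i\le h$ has square $(2h-1)(1-\lambda^i)^2$. Extending $v$ by the feedback $-K$, we obtain

$$\lambda_{max}(H_h(P))\ge n(2h-1)\int_0^1(1-e^{-t})^2dt\ge\frac{n(2h-1)}6\ge\frac{nh}4 .$$

By (3), $\kappa(H_h(P))\ge n/8$, while $\kappa(H_h(0))\le2$. $\square$

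### 4.3 Terminal Set Certificate and Iteration Bounds

Theorems 2 and 3 do not assert that the small weights in their examples steer the state into $\Omega$. In [12], a weight is certified at $x$ by the test

$$V(x)\le h\gamma+\omega\alpha,\qquad\gamma=\alpha\,\lambda_{min}(P^{-1/2}QP^{-1/2}), \tag{16}$$

where $V$ is the optimal value of (2). The purpose of the test is to place the predicted terminal state in $\Omega$.

Weights $\omega\in[1,\omega_0]$ reduce the condition number by at most the factor $\omega_0$, because then $T'\succeq P$ in Lemma 1. The next result covers smaller weights.

**Theorem 4.** Let Assumptions 1–2 hold, $h>n^2$ and $\delta>0$. Suppose there are $\omega\in(0,1]$, $h'\ge h$ and a state $x$ with $F(x)\ge(1+\delta)\alpha$ such that (16) holds and the solution of (2) has $\xi_{h'}\in\Omega$. Then

$$\mathcal R_h\le\omega_0\,(56+220\,n^2/\delta).$$

**Proof.** By (4) and (16),

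$$F(x)\le V(x)+(1-\omega)F(\xi_{h'})\le h\gamma+\alpha .$$

Thus $h\gamma\ge\delta\alpha$, which means $P\preceq(h/\delta)Q$.

Let $\tau=\lfloor h/(n^2+1)\rfloor$, so that $h/\tau\le4n^2$. Take any $v'$ of length $h-\tau$ and pad it with zeros. One of the states $\xi_i$ with $h-\tau\le i<h$ satisfies $\|\xi_i\|_Q^2\le\eta_h\|v'\|^2/\tau$. Applying (4) between times $h-\tau$ and $i$ gives

$$F(S_{h-\tau}v')\le\eta_h(1+4n^2/\delta)\|v'\|^2. \tag{17}$$

We now use a lemma of Halász [3], stated in reversed form in [9]: there is a polynomial $\chi$ of degree at most $n$ with $\chi(0)=1$, $\chi(1)=0$ and $|\chi(z)|\le e^{2/n}$ for $|z|\le1$. Let $q(z)=\prod_j\chi(\lambda_jz)$, where $\lambda_j$ are the eigenvalues of $A^\tau$. Then $q_0=1$, $\|q\|\le e^2$, and (12) holds with $\mathsf A=A$ and $L=n^2$. These properties persist when the coefficients are replaced by their real parts. Since $n^2\tau\le h-\tau$,

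$$A^{h-\tau}=-\sum_{j=1}^{n^2}q_jA^{h-\tau-j\tau}.$$

Write any $v$ of length $h$ as $(u,v'')$, with $u$ of length $\tau$. The last identity gives $S_hv=S_{h-\tau}v'$ for $v'=v''-(q_1u,\dots,q_{n^2}u,0,\dots,0)$. Moreover,

$$\|v'\|\le\|v''\|+\sqrt{\|q\|^2-1}\,\|u\|\le e^2\|v\| .$$

By (17), $\lambda_{max}(H_h(P))\le\eta_h\big(1+e^4(1+4n^2/\delta)\big)$, and (5) completes the proof. $\square$

For $\omega_0=1$ and $h>n^2$, a reduction exponential in $n$ is thus compatible with the certificate and with $\xi_{h'}\in\Omega$ only at states inside $\Omega$ or exponentially close to it. We do not claim that Theorem 4 or the exponent in Corollary 1 is sharp.

**Remark 3.** Before rounding, the PGM iteration bounds of [6, 12] equal the logarithm of a required error ratio times $1/\log\frac{\kappa+1}{\kappa-1}$; see [4] for the method. This multiplier lies between $(\kappa-1)/2$ and $\kappa/2$. If $\kappa_0$ is the nominal condition number, no adjustment allowed in $\mathcal R_h$ brings the multiplier below $(\kappa_0/\mathcal R_h-1)/2$.

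## 5 Numerical Examples

Both examples use $\omega_0=1$. The spacecraft in [12] has $n=2$ and $Q=I$, and under exact discretization $A$ is a rotation. Theorem 3 gives $\mathcal R_h<21$ for every $h\ge2$, every $R\succ0$, and every sampling period for which the plant is stabilizable.

Much larger reductions already occur with four states. Take the plant of Theorem 2 with $n=4$ and $h=5$, so that $R=16$. The vectors $\mathbf p(0),\dots,\mathbf p(3)$ are orthonormal, and in that basis

$$A=\begin{bmatrix}0&0&0&-1\\1&0&0&4\\0&1&0&-6\\0&0&1&4\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\\0\end{bmatrix}.$$

Then $H_5(0)=\operatorname{diag}(20,19,18,17,16)$, with condition number $1.25$. Lagrange interpolation gives $\mathbf p(-5)=(56,-140,120,-35)$. The argument for (14) applies to every state component. Taking a unit impulse for $v$ and summing over the components gives

$$\lambda_{max}(H_5(P))\ge\|\mathbf p(-5)\|^2=38361 .$$

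By (3), $\kappa(H_5(P))\ge38361/20>1918$. A sufficiently small terminal weight therefore lowers the condition number by a factor of more than $1500$.
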